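\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\def\a{\alpha}
\def\be{\beta}
\def\g{\gamma}
\def\de{\delta}
\def\e{\varepsilon}
\def\ka{\kappa}
\def\om{\omega}
\def\si{\sigma}
\def\vp{\varphi}
\def\tm{\times}
\def\ov{\overline}
\def\G{\Gamma}
\def\Om{\Omega}
\def\R{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\HH{\mathcal{H}}
\def\LL{\mathscr{L}}
\def\OO{\mathcal{O}}
\def\RR{\mathcal{R}}
\def\TT{\mathcal{T}}
\def\X{\mathcal{X}}
\def\one{\mathbf{1}}

\begin{document}

\title[Exact boundary controllability]
{Exact boundary controllability for fractional diffusion equations in a
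moving medium}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study Dirichlet boundary control of a diffusion equation whose Caputo
derivative, of order $0<\a<1$, is taken along the trajectories of a smooth
flow, stationary near the final time $T$. In a medium at rest this equation
is approximately but not null controllable. We show that the flow can restore
exact controllability at time $T$, from bounded initial states to a space of
targets containing all compactly supported $W^{2,\infty}$ functions. For
bounded controls it is necessary that almost every particle present at time
$T$ has entered through the controlled boundary. This condition is sufficient
except possibly for a finite set of diffusivities or a sequence of them tending
to zero. There is no exception if the final flow preserves the elliptic
operator and the controlled boundary contains an open piece without inflow at
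time $T$. For the Laplacian, a uniform flow and control on the whole boundary,
the minimal time for both exact and null controllability is the longest
transit time of a particle.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

Let $\Om\subset\R^n$, $n\ge1$, be a bounded connected open set with
$C^\infty$ boundary $\G$ and outer unit normal $\nu$. Fix $0<\a<1$ and $T>0$.
This paper concerns the problem
\begin{equation}\label{eq:ori}
\begin{cases}
 \D^\a u+\ka\LL u=0 &\mbox{in}\quad\Om\tm(0,T),\\
 u=g &\mbox{on}\quad\G\tm(0,T),\\
 u(\cdot,0)=u_0 &\mbox{in}\quad\Om.
\end{cases}
\end{equation}
Here $\LL$ is a symmetric elliptic operator of second order, $\ka>0$ is the
diffusivity, and the control $g$ vanishes outside an open subset $\G_0$ of
$\G$. The medium moves with a given velocity $b(x,t)$. Let $\Phi_{s,t}(x)$ be
the position at time $s$ of the particle which is at $x$ at time $t$. For
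$x\in\Om$, its {\it entry time} is
\[
 \tau(x,t):=\inf\{s\in[0,t];\ \Phi_{s',t}(x)\in\Om
 \mbox{ for all }s'\in[s,t]\}.
\]
The operator $\D^\a$ is the Caputo derivative along the path of the particle
since that time:
\begin{equation}\label{eq:ca}
 \D^\a u(x,t):=\frac1{\G(1-\a)}\int_{\tau(x,t)}^t(t-s)^{-\a}
 \frac{d}{ds}\big[u(\Phi_{s,t}(x),s)\big]ds.
\end{equation}

For $b=0$, \eqref{eq:ori} is the usual fractional diffusion equation, which
arises from continuous-time random walks \cite{mk}. In general $\D^\a$ is the
fractional material derivative $(\partial_t+b\cdot\nabla)^\a$ (see Sokolov and
Metzler \cite{sm}). Cairoli, Klages and Baule \cite{ckb} showed that such a
derivative is what Galilean invariance requires of subdiffusion seen from a
moving frame. If $b$ and the coefficients of $\LL$ are constant, then in the
frame of the medium \eqref{eq:ori} is the ordinary fractional diffusion
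equation in the moving domain $\Om-bt$. Its memory starts when the boundary
passes, as in Kubica, Rybka and Ryszewska \cite{krr}. The model differs from
$\partial_t^\a u+b\cdot\nabla u+\ka\LL u=0$, in which the memory stays at rest.

For $b=0$, Fujishiro \cite{fu} proved that the states $u(\cdot,T)$ are dense
in $L^2(\Om)$ for every nonempty $\G_0$ and every $T$. The analogous result
for interior controls is due to Fujishiro and Yamamoto \cite{fy}. One would
like to reach a target exactly, or at least to reach zero, as one can for the
heat equation. Later work has shown that this fails. L\"u and Zuazua \cite{lz}
proved that fractional systems are not controllable to permanent rest.
Pandolfi \cite{pa} found an obstruction to the weaker requirement
$u(\cdot,T)=0$. Recently Chorfi, Et-tahri and Maniar \cite{cem} proved that
interior controls bounded in time cannot achieve $u(\cdot,T)=0$ for all
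initial states unless the control region is dense in $\Om$. They also discuss
some earlier claims to the contrary.

Our aim is to show that the motion of the medium removes this obstruction, and
to determine when it does. A bounded Dirichlet control then reaches not only
zero but also targets with just two bounded derivatives, which is impossible
for the heat equation. The relevant condition is that almost every particle
found in $\Om$ at time $T$ has entered through $\G_0$. For smooth flows which
are stationary near $t=T$, we prove that this condition is necessary, and that
it is sufficient for all $\ka$ outside a bounded discrete subset of
$(0,\infty)$. Under two further hypotheses on the final velocity it is
sufficient for every $\ka$. All statements concern the state at time $T$; we
do not claim that the state can be kept at rest afterwards.

The mechanism is as follows. Fractional diffusion smooths its initial value by
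only two derivatives (Sakamoto and Yamamoto \cite{sy}), and for a particle
which enters $\Om$ the initial value is the boundary value $g$. Thus
$\ka\LL u(x,T)$ is a multiple of one value of $g$, plus an integral over the
history of the particle. This integral is not a compact perturbation, because
some particles enter arbitrarily close to the final time. We split it into a
compact part and a part which the maximum principle shows to be a contraction
in a weighted supremum norm. No assumption on trajectories tangent to $\G$ is
needed.

The idea that relative motion between control and medium overcomes memory is
due to the work on moving interior controls by Martin, Rosier and Rouchon
\cite{mrr}, Chaves-Silva, Rosier and Zuazua \cite{crz}, and Chaves-Silva,
Zhang and Zuazua \cite{czz}. The closest result known to us is that of Wang,
Zhang and Zuazua \cite{wzz}, who characterize the space-time observation sets
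for the heat equation with an analytic memory kernel. In those works the
memory is regular and the control is a distributed source. Here the kernel is
singular and each particle meets the control, on entry, at a single instant.
Like \cite{wzz}, we use the compactness-uniqueness scheme familiar from
Bardos, Lebeau and Rauch \cite{blr}.

\medskip
Section \ref{sec:main} contains the statements. Section \ref{sec:rep}
constructs the solution from the representation formula of \cite{fu}, and
Section \ref{sec:fin} analyses it at the final time. Section \ref{sec:dual}
proves unique continuation for the dual equation. The main results are proved
in Section \ref{sec:proof}. The appendix treats a stationary problem.

\section{Main results}\label{sec:main}

Let
\[
 \LL u=-\sum_{i,l=1}^n\partial_i\big(a_{il}(x)\partial_lu\big)+c(x)u,
\]
where $(a_{il})$ is real, symmetric and uniformly positive definite, $c\ge0$,
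and the coefficients are smooth on $\R^n$ and constant outside a compact set.
Let $b\in C^\infty(\R^n\tm[0,T];\R^n)$. Only its values near $\ov\Om$ matter,
so we take it compactly supported and put $b_\infty:=\sup|b|$. Throughout the
paper we assume that, for some $0<\de_0<T/4$,
\begin{equation}\label{eq:steady}
 b(\cdot,t)=b(\cdot,T),\qquad T-2\de_0\le t\le T.
\end{equation}
A {\it control} is a function $g\in L^\infty(\G\tm(0,T))$ vanishing outside
$\G_0\tm(0,T)$. For every control and every $u_0\in L^\infty(\Om)$, problem
\eqref{eq:ori} has a unique weak solution (Proposition \ref{prop:ex}). We
write $u(t)$ for $u(\cdot,t)$.

To describe the targets, set $c_\a:=1/\G(1-\a)$ and
\begin{gather*}
 k(h):=c_\a h^{-\a},\qquad j(h):=-k'(h)=\a c_\a h^{-1-\a},\\
 \rho(x):=T-\tau(x,T),\qquad x_h:=\Phi_{T-h,T}(x).
\end{gather*}
Let $Y$ be the space of Lipschitz functions on $\ov\Om$ which vanish on $\G$.
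For $\vp\in Y$ we put
\[
 \A\vp:=\ka\LL\vp+N\vp,\qquad
 N\vp(x):=k(\rho(x))\vp(x)+\int_0^{\rho(x)}\big(\vp(x)-\vp(x_h)\big)j(h)dh.
\]
Fix any $m\in(\a,1)$ and define
\[
 Z:=\{f;\ \rho^{-m}f\in L^\infty(\Om)\},\qquad
 \X:=\{\vp\in Y;\ \A\vp\in Z\},
\]
with norms $\|f\|_Z=\|\rho^{-m}f\|_\infty$ and $\|\vp\|_\X=\|\A\vp\|_Z$. By
Proposition \ref{prop:A}, $\A:\X\to Z$ is an isomorphism. The weight is only a
compatibility condition at the boundary, since $\rho(x)$ is small only if the
whole path of the particle in $\Om$ is close to $\G$. Hence {\it $\X$ contains
every function in $W^{2,\infty}(\Om)$ with compact support}. If $b(\cdot,T)=0$,
then $\rho\ge2\de_0$ and
\begin{equation}\label{eq:X0}
 \X=\{\vp\in H^2(\Om)\cap H^1_0(\Om);\ \LL\vp\in L^\infty(\Om)\}.
\end{equation}

We call \eqref{eq:ori} {\it exactly controllable} if for all
$u_0\in L^\infty(\Om)$ and $u_1\in\X$ some control gives $u(T)=u_1$, and
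{\it null controllable} if this holds for $u_1=0$. A state is {\it reachable}
if it equals $u(T)$ for $u_0=0$ and some control. The equation is
{\it approximately controllable} if the reachable states are dense in
$L^2(\Om)$. Our geometric condition is
\begin{equation}\tag{G}
 \tau(x,T)>0\quad\mbox{and}\quad x_{\rho(x)}\in\G_0
 \qquad\mbox{for a.e. }x\in\Om.
\end{equation}

\begin{thm}\label{thm:gen}
{\rm(i)} If {\rm(G)} fails, then for every $\ka>0$ the reachable elements of
$\X$ have infinite codimension in $\X$. If $\{x;\ \tau(x,T)=0\}$ has positive
measure, then \eqref{eq:ori} is not null controllable for any $\ka>0$.

{\rm(ii)} If {\rm(G)} holds, then for every $\ka>0$ the reachable elements of
$\X$ have finite codimension in $\X$. Moreover there is a bounded set
$\E\subset(0,\infty)$, with no accumulation point in $(0,\infty)$, such that
\eqref{eq:ori} is exactly controllable for every $\ka\notin\E$.
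\end{thm}

The exceptional set can be removed under the following hypotheses:
\begin{itemize}
\item[(H1)] $b(\cdot,T)\cdot\nabla$ commutes with $\LL$ in a neighbourhood of
$\ov\Om$;
\item[(H2)] $b(\cdot,T)\cdot\nu\ge0$ on a nonempty open subset of $\G_0$.
\end{itemize}
For $\LL=-\Delta$, (H1) says that the final motion is rigid. If
$b(\cdot,T)=0$, both hypotheses hold for every $\LL$ and every nonempty $\G_0$.

\begin{thm}\label{thm:all}
Assume {\rm(H1)} and {\rm(H2)}, and let $\ka>0$ be arbitrary. Then
\eqref{eq:ori} is approximately controllable. It is exactly controllable if
and only if {\rm(G)} holds.
\end{thm}

For a uniform flow we obtain the minimal control time.

\begin{cor}\label{cor:time}
Let $\LL=-\Delta$, let $b\ne0$ be constant near $\ov\Om$, and let $\G_0$
contain the inflow boundary $\G_-:=\{b\cdot\nu<0\}$. Let $|b|T_*$ be the
supremum of the lengths of the segments in $\Om$ parallel to $b$.
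\begin{itemize}
\item[(i)] If $T<T_*$, then \eqref{eq:ori} is not null controllable.
\item[(ii)] If $T\ge T_*$, then \eqref{eq:ori} is exactly controllable for
$\ka$ outside a set $\E$ as in Theorem \ref{thm:gen}. It is so for every
$\ka>0$ if $\G_0\not\subset\ov{\G_-}$, for instance if $\G_0=\G$.
\end{itemize}
\end{cor}

If the medium may be pumped through $\G_0$, then arbitrarily small control
regions and times suffice.

\begin{cor}\label{cor:pump}
Let $n=2$ or $3$, let $\G_0$ meet every component of $\G$, and let $T>0$.
There is a smooth velocity $b$, divergence free in $\Om$, tangent to $\G$
outside $\G_0$ and zero near $t=0$ and $t=T$, such that \eqref{eq:ori} is
exactly controllable, with the target space \eqref{eq:X0}, for all
$\a\in(0,1)$, all $\ka>0$ and all $\LL$ as above.
\end{cor}

\begin{rem}
Replacing $b$ and $T$ by $\lambda b(x,\lambda t)$ and $T/\lambda$ amounts to
replacing $\ka$ by $\lambda^{-\a}\ka$. Since $\E$ is bounded, every flow
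satisfying (G) gives exact controllability when it is run slowly enough. We do
not know whether exceptional values of $\ka$ actually occur when (H1) or (H2)
fails.
\end{rem}

\section{Representation of the solution}\label{sec:rep}

We allow a source $F$ on the right-hand side of \eqref{eq:ori}. For $0<s<t$ let
\[
 S_{t,s}\vp(x):=
 \begin{cases}\vp(\Phi_{s,t}(x)),&s>\tau(x,t),\\0,&s\le\tau(x,t),\end{cases}
\]
and, with $\tau=\tau(x,t)$,
\[
 M(x,t):=
 \begin{cases}k(t-\tau)\,g(\Phi_{\tau,t}(x),\tau),&\tau>0,\\
 k(t)\,u_0(\Phi_{0,t}(x)),&\tau=0.\end{cases}
\]
By an {\it arc} we mean a piece of a trajectory which lies in $\Om$. As
functions of $(x,t)$, both $\tau$ and $S_{t,s}\vp$ are constant along arcs.

For fixed $t$, the critical points of the map
$\G\tm(0,t)\ni(x',s)\mapsto\Phi_{t,s}(x')$ are those where $b\cdot\nu=0$.
Sard's theorem and the implicit function theorem therefore give the following.
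\begin{itemize}
\item[(E)] For almost every $x$ with $\tau(x,t)>0$ the entry is transversal.
The points with $\tau>0$ and transversal entry form an open set, which
$x\mapsto(\Phi_{\tau,t}(x),\tau)$ maps diffeomorphically onto an open subset of
$\G\tm(0,t)$.
\end{itemize}
In particular $M(t)$ is well defined for $g\in L^\infty$ and every $t$.

An integration by parts in \eqref{eq:ca} gives
\begin{equation}\label{eq:mar}
 \D^\a u(t)=k(t)u(t)+\int_0^t\big(u(t)-S_{t,s}u(s)\big)j(t-s)ds-M(t).
\end{equation}
Writing $*$ for convolution in time, we can thus put the equation in the form
\begin{gather}
 \partial_t(k*u)+\ka\LL u=F+M-Bu,\label{eq:static}\\
 Bu(t):=\int_0^t\big(u(s)-S_{t,s}u(s)\big)j(t-s)ds.\nonumber
\end{gather}
The left-hand side of \eqref{eq:static} is the operator of a medium at rest.
Let $L$ be the Dirichlet realization of $\LL$, let $\Lambda g$ be the solution
of $\LL\vp=0$ with boundary value $g$, and put
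\[
 G(t):=t^{\a-1}E_{\a,\a}(-\ka t^\a L),\qquad P(t):=\ka LG(t)\Lambda,
\]
where $E_{\a,\a}$ is the Mittag-Leffler function. We call $u$ a
{\it weak solution} if
\begin{equation}\label{eq:sol}
 u=P*g+G*(F+M-Bu).
\end{equation}
For $b=0$ and $F=0$ this is the representation in \cite{fu}. Testing
\eqref{eq:static} with the eigenfunctions of $L$ shows that every solution of
class $C^1([0,T];W^{2,p}(\Om))$, $p>n$, is a weak solution. Conversely, the
Laplace transform of $G$ is $(z^\a+\ka L)^{-1}$, so \eqref{eq:sol} implies
\begin{equation}\label{eq:test}
 k*(u,\psi)(t)=\int_0^t\big[(F+M-Bu,\psi)-\ka(u,\LL\psi)\big]ds,
 \qquad\psi\in C_0^\infty(\Om).
\end{equation}

Let $d(x):=\operatorname{dist}(x,\G)$ and let $V$ be the space with norm
$\|\vp\|_V:=\|\vp\|_\infty+\|d\,\nabla\vp\|_\infty$. Fix $\g\in(m,1)$ and then
a finite $p>\max\{n,2\}$ so large that
\[
 \om:=\frac{1+\g}2+\frac n{2p}<1.
\]
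We set $\si:=\a(1-\om)$ and $W:=(L^p(\Om),W^{-1,p}(\Om))_{\g,p}$.

In order to use analytic dependence on $\ka$, we admit in this section, in
Proposition \ref{prop:dec} and in Lemma \ref{lem:hol} all complex $\ka$ with
\begin{equation}\label{eq:sector}
 |\arg\ka|\le(1-\a)\pi/4,\qquad|\ka|\ge\ka_0,
\end{equation}
where $\ka_0>0$ is arbitrary. The constants $C$ there are uniform in such $\ka$.

\begin{prop}\label{prop:ex}
Suppose that
$K:=\|u_0\|_\infty+\|g\|_\infty+\sup_tt^\a\|F(t)\|_W$ is finite.
\begin{itemize}
\item[(i)] Equation \eqref{eq:sol} has a unique solution with
$\sup_tt^\a\|u(t)\|_V<\infty$. It satisfies
\[
 \|u(t)\|_V+\|u(t)-P*g(t)\|_Y\le CKt^{-\a},
\]
and $u(x,t)$ is holomorphic in $\ka$.
\item[(ii)] Fix $\ka$. A sequence of solutions $u_l$ with $K$ bounded has a
subsequence converging locally uniformly in $\Om\tm(0,T]$. If the initial
values and sources vanish and $g_l\to0$ weakly-$*$ in $L^\infty$, then
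$u_l\to0$.
\end{itemize}
\end{prop}

The proof uses two lemmata.

\begin{lem}\label{lem:ker}
For $i=0,1$ and $0<t\le T$,
\begin{align}
 \|G^{(i)}(t)\|_{W\to Y}&\le C|\ka|^{-\om}t^{\si-1-i},\label{eq:G}\\
 \|P^{(i)}(t)\|_{L^\infty(\G)\to Y}&\le C|\ka|^{-\om}t^{\si-\a-1-i}.\label{eq:P}
\end{align}
The norm $\|P(t)\|_{L^\infty(\G)\to L^2(\Om)}$ is integrable on $(0,T)$, and
$\|P*g(t)\|_V\le C\|g\|_\infty$. If $\ka>0$, then
$\|P*g(t)\|_\infty\le\|g\|_\infty$.
\end{lem}

\begin{proof}[\bf Proof]
The semigroup $e^{-rL}$ is analytic of angle $\pi/2$ and exponentially stable
on $L^q(\Om)$, $1<q<\infty$, with domain $W^{2,q}\cap W^{1,q}_0$ (see
\cite{lu}). By the Gagliardo--Nirenberg inequality and duality, in every
smaller sector we have
\[
 \|e^{-rL}\|_{L^p\to Y}\le C|r|^{-\frac12-\frac n{2p}},\qquad
 \|e^{-rL}\|_{W^{-1,p}\to Y}\le C|r|^{-1-\frac n{2p}}.
\]
Interpolation gives $\|e^{-rL}\|_{W\to Y}\le C|r|^{-\om}$. Integrating along
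rays, we find that $L^{-1}:W\to Y$ is bounded and that
$\|(z+L)^{-1}\|_{W\to Y}\le C|z|^{\om-1}$ for $|\arg z|\le2\pi/3$. Now
\eqref{eq:G} and \eqref{eq:P} follow from
\begin{align*}
 G(t)&=\frac1{2\pi\mathrm i}\int e^{zt}(z^\a+\ka L)^{-1}dz,\\
 P(t)&=-\frac1{2\pi\mathrm i}\int e^{zt}z^\a(z^\a+\ka L)^{-1}\Lambda\,dz,
\end{align*}
where the contour consists of the rays $\arg z=\pm2\pi/3$, $|z|\ge1/t$, joined
by a circular arc through $1/t$. Since $\Lambda$ maps $L^2(\G)$ into the domain
of $L^{1/8}$, the norm of $P(t)$ with values in $L^2(\Om)$ is $O(t^{\a/8-1})$,
as in \cite[Section 4]{fu}.

Let $\eta_r(t)$ be the function with Laplace transform $e^{-rz^\a}$. For $r>0$
it is a probability density on $(0,\infty)$ (see \cite[IX.11]{yo}). For
$|\arg r|\le(1-\a)\pi/4$ its $L^1$ norm is bounded: by scaling we may take
$|r|=1$, and then the inversion integral gives $|\eta_r(t)|\le C(1+t)^{-1-\a}$.
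Comparing Laplace transforms, we obtain
\[
 P*g(t)=\int_0^\infty Le^{-rL}\Lambda g_r\,dr,\qquad
 g_r:=\eta_{r/\ka}*g(t).
\]
This is the value at $r=0$ of the bounded solution of the parabolic equation
$(\partial_r+\LL)w=0$ in $\Om\tm(-\infty,0]$ with boundary value $g_{-r}$. The
maximum principle and the interior gradient estimate give the last two
assertions.
\end{proof}

\begin{lem}\label{lem:W}
Let $r>0$.
\begin{itemize}
\item[(i)] If $|f|\le\min\{1,r/d\}$, then $\|f\|_W\le Cr^\g$. If
$|f|\le d^{-\a}\one_{\{d\le r\}}$, then $\|f\|_W\le Cr^{\g-\a}$.
\item[(ii)] If $|f|\le A$ on $\Om\tm[t-r,t]$ and $f$ is Lipschitz in time with
constant $A'$ along every arc, then
$\|f(t)-f(t-r)\|_W\le C(Ar^\g+A'r)$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
We use $\|f\|_W\le C\|f\|_\infty^{1-\g}\|f\|_{W^{-1,p}}^\g$. If $f$ is supported
in $\{d\le r\}$, Hardy's inequality gives $\|f\|_{W^{-1,p}}\le Cr\|f\|_\infty$,
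so $\|f\|_W\le Cr^\g\|f\|_\infty$. Summation over dyadic layers in $d$ yields
(i), because $\a<\g<1$.

For (ii), let $f_0$ be $f(t-r)$ extended by zero. Then
\[
 f(t)-f(t-r)=(f_0\circ\Phi_{t-r,t}-f_0)+O(A'r)+O(A)\one_{\{d\le b_\infty r\}}.
\]
A change of variables gives
$|(f_0\circ\Phi_{t-r,t}-f_0,\psi)|\le CAr\|\psi\|_{W^{1,1}}$ for
$\psi\in C_0^\infty(\Om)$. Hence the first term, like the third, has norm at
most $CAr^\g$ in $W$.
\end{proof}

If $0<s\le\tau(x,t)$, then $d(x)\le b_\infty(t-s)$. It follows that
\begin{equation}\label{eq:S}
 \|\vp-S_{t,s}\vp\|_\infty\le C(t-s)\|\vp\|_Y,\qquad
 \|\vp-S_{t,s}\vp\|_W\le C(t-s)^\g\|\vp\|_V.
\end{equation}
For the second estimate we used
$|\vp-S_{t,s}\vp|\le C\min\{1,(t-s)/d\}\|\vp\|_V$ and Lemma \ref{lem:W}(i).

\begin{proof}[\bf Proof of Proposition \ref{prop:ex}]
We have $|M|\le C(d^{-\a}\|g\|_\infty+t^{-\a}\|u_0\|_\infty)$, and hence
$\|M(t)\|_W\le CKt^{-\a}$. By \eqref{eq:S} and \eqref{eq:G},
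\begin{align*}
 \|Bu(t)\|_W&\le C\int_0^t(t-s)^{\g-\a-1}\|u(s)\|_Vds,\\
 \|G*Bu(t)\|_Y&\le C\int_0^t(t-s)^{\si+\g-\a-1}\|u(s)\|_Vds.
\end{align*}
Thus \eqref{eq:sol} is a weakly singular Volterra equation. Its Neumann series
converges uniformly in $\ka$ and has holomorphic terms, which proves (i).

By \eqref{eq:G}, the functions $u_l-P*g_l$ are equicontinuous with values in
$Y$ on compact subsets of $(0,T]$. By Lemma \ref{lem:ker}, the $P*g_l$ are
equicontinuous with values in $L^2(\Om)$ and bounded in $V$. The
Arzel\`a--Ascoli theorem gives a subsequence with a limit $u$. In the last case
of (ii), $P*g_l(t)\to0$ weakly in $L^2(\Om)$, and $M_l(t)\to0$ weakly in $W$ by
(E) and Lemma \ref{lem:W}(i). Also $Bu_l(t)\to Bu(t)$ in $W$ by \eqref{eq:S}
and dominated convergence. So every limit satisfies $u=-G*Bu$ and is zero.
\end{proof}

\section{Weak solution at the final time}\label{sec:fin}

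Put $\be:=m+\a$ and let $U$ be the space of controls with
$\|g\|_U:=\|(T-t)^{-\be}g\|_\infty<\infty$. Since $m>\a$, we can fix $\e>0$
such that
\begin{equation}\label{eq:q}
 q:=(1+\e)^\be\a/m<1.
\end{equation}
For a Banach space $X$ and $0\le\theta\le m$, let $\HH^\theta(X)$ consist of
the functions $f:(0,T]\to X$ with
\[
 \|f\|_{\HH^\theta(X)}:=\|f(T)\|_X+
 \sup_{0<t<T}t^\a(T-t)^{-\theta}\|f(t)-f(T)\|_X<\infty.
\]
This is a H\"older condition at the single point $T$. We also put
\[
 Hu(x):=\int_0^{\rho(x)}\big(u(x_h,T-h)-u(x_h,T)\big)j(h)dh.
\]

\begin{prop}\label{prop:dec}
Let $u_0\in L^\infty(\Om)$, $g\in U$ and $F\in\HH^m(W)$. Extend $g$ by zero to
negative times and write $u=e+y$ with
\[
 e(t):=\int_0^{\e(T-t)}P(s)g(t-s)ds.
\]
Then
\begin{gather}
 \|y\|_{\HH^m(Y)}\le C|\ka|^{-\om}
 \big(\|u_0\|_\infty+\|g\|_U+\|F\|_{\HH^m(W)}\big),\label{eq:y}\\
 |Hy|\le C\|y\|_{\HH^m(Y)}\,\rho^{m+1-\a},\qquad
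 \|He\|_Z\le C\|g\|_U.\label{eq:Hy}
\end{gather}
If $\ka>0$, then
\begin{equation}\label{eq:He}
 \|He\|_Z\le q\,c_\a\|g\|_U.
\end{equation}
For $u_0=0$ and $F=0$, the map $U\ni g\mapsto Hy\in Z$ is compact.
\end{prop}

\begin{prop}\label{prop:id}
Let $\ka>0$. Under the assumptions of Proposition \ref{prop:dec},
\begin{equation}\label{eq:id}
 \ka\LL u(T)+Nu(T)=F(T)+M(T)+Hu\qquad\mbox{in }\Om,
\end{equation}
and $u(T)\in\X$ if $F(T)\in Z$. The identity also holds for $F=0$ and arbitrary
bounded $u_0$ and $g$. In that case, for every $\zeta\in C_0^\infty(\Om)$,
\begin{equation}\label{eq:loc}
 \|\zeta u\|_{\HH^m(Y)}\le C_{\zeta,\ka}(\|u_0\|_\infty+\|g\|_\infty).
\end{equation}
\end{prop}

Both propositions rest on the next lemma.

\begin{lem}\label{lem:hol}
Let $0\le\theta\le m$ and $\theta':=\min\{\theta+\si,m\}$.
\begin{itemize}
\item[(i)] $\|G*f\|_{\HH^{\theta'}(Y)}\le C|\ka|^{-\om}\|f\|_{\HH^\theta(W)}$.
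\item[(ii)] $\|Bw\|_{\HH^\theta(W)}\le C\|w\|_{\HH^\theta(Y)}$. If
$\|w(t)\|_V\le(T-t)^\be$ for all $t$, then $\|Bw\|_{\HH^m(W)}\le C$.
\item[(iii)] $\|M\|_{\HH^m(W)}\le C(\|u_0\|_\infty+\|g\|_U)$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
We normalize the data. The estimates of Section \ref{sec:rep} give the bounds
in $\HH^0$, so it suffices to compare the times $T$ and $T-r$ for
$0<r<\de_0/2$.

(i) If $f$ is constant in time, $G*f$ is Lipschitz near $T$ by \eqref{eq:G}. So
let $f(T)=0$. With $G=0$ on the negative axis, the difference equals
$\int_0^T(G(h)-G(h-r))f(T-h)dh$. Its norm is at most
\[
 C|\ka|^{-\om}\Big(r^{\theta+\si}
 +r\int_{2r}^Th^{\theta+\si-2}(T-h)^{-\a}dh\Big)\le C|\ka|^{-\om}r^{\theta'}.
\]

(ii) First let $w=\vp\in Y$ be constant in time, and let $t\ge T-\de_0$. By
\eqref{eq:steady}, the part of $B\vp(t)$ with $t-s<\de_0$ does not depend on
$t$. The rest is
\[
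 (k(\de_0)-k(t))\vp-\int_0^{t-\de_0}S_{t,s}\vp\,j(t-s)ds.
\]
It is bounded and Lipschitz along arcs, so Lemma \ref{lem:W}(ii) applies.

It remains to treat the case $\|w(s)\|_Y\le s^{-\a}(T-s)^\theta$, and the case
$\|w(s)\|_V\le(T-s)^\be$ with $\theta=m$. In both, by \eqref{eq:S},
\[
 \|w(s)\|_V\le Cs^{-\a}(T-s)^\theta,\qquad
 \|w(s)-S_{T,s}w(s)\|_\infty\le Cs^{-\a}(T-s)^{\theta+\a}.
\]
The parts of $Bw(T)$ and $Bw(T-r)$ with $s>T-2r$ are $O(r^{\theta+\g-\a})$ in
$W$ by \eqref{eq:S}. The difference of the remaining parts is $I_1+I_2$, where
\begin{align*}
 I_1&=\int_0^{T-2r}\big(w(s)-S_{T,s}w(s)\big)\big(j(T-s)-j(T-r-s)\big)ds,\\
 I_2&=\int_0^{T-2r}\big(S_{T-r,s}w(s)-S_{T,s}w(s)\big)j(T-r-s)ds.
\end{align*}
We have
\[
 \|I_1\|_\infty\le Cr\int_0^{T-2r}s^{-\a}(T-s)^{\theta-2}ds\le Cr^\theta.
\]
Lemma \ref{lem:W}(ii) with $A'=0$ gives
\begin{align*}
 \|I_2\|_W&\le Cr^\g\int_0^{T-2r}s^{-\a}(T-s)^{\theta-1-\a}ds\\
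 &\le Cr^\theta\int_0^Ts^{-\a}(T-s)^{\g-1-\a}ds\le Cr^\theta.
\end{align*}

(iii) Let $T-r\le t\le T$. The function $M\one_{\{\tau\ge T-2r\}}$ is bounded by
$Cr^\be d^{-\a}$, so it is $O(r^\be)$ in $W$. If $0<\tau<T-2r$, then
$t-\tau\ge(T-\tau)/2$. There $M$ is bounded, and its derivative along arcs is
at most $C(T-\tau)^{m-1}\le Cr^{m-1}$. Where $\tau=0$, both are bounded. By
Lemma \ref{lem:W}(ii), $M\one_{\{\tau<T-2r\}}$ contributes $O(r^\g+r^m)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:dec}]
{\bf Step 1.} The function $e(t)$ involves $g$ only at times within
$(1+\e)(T-t)$ of $T$. Lemma \ref{lem:ker} therefore gives
$\|e(t)\|_V\le C(T-t)^\be\|g\|_U$, and for $\ka>0$
\[
 \|e(t)\|_\infty\le(1+\e)^\be(T-t)^\be\|g\|_U.
\]
Since $\int_0^\rho h^\be j(h)dh=\a c_\a\rho^m/m$, both estimates of $He$ follow.

\smallskip\noindent
{\bf Step 2.} The function $y_0:=P*g-e$ is given by
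\[
 y_0(T-r)=\int_{(1+\e)r}^\infty P(h-r)g(T-h)dh.
\]
By \eqref{eq:P} it is bounded in $Y$ by $C|\ka|^{-\om}\|g\|_U$, it is locally
Lipschitz in $t<T$, and
\begin{align*}
 \|y_0(T)-y_0(T-r)\|_Y
 &\le C|\ka|^{-\om}\|g\|_U\Big(r^{m+\si}+r\int_r^Th^{m+\si-2}dh\Big)\\
 &\le C|\ka|^{-\om}\|g\|_U\,r^m.
\end{align*}
Now
\[
 y=y_0+G*(F+M-Be-By),
\]
and $y\in\HH^0(Y)$ by Proposition \ref{prop:ex}. Each application of Lemma
\ref{lem:hol} to this equation raises the exponent by $\si$, until it reaches
$m$. This proves \eqref{eq:y}. Since $d(x_h)\le C\rho(x)$ for $0<h<\rho(x)$, we
have
\[
 |y(x_h,T-h)-y(x_h,T)|\le C\|y\|_{\HH^m(Y)}\,\rho(x)(T-h)^{-\a}h^m.
\]
Integration gives the first estimate in \eqref{eq:Hy}.

\smallskip\noindent
{\bf Step 3.} Let $g_l$ be bounded in $U$. The $y_l$ are bounded in $\HH^m(Y)$
and equicontinuous on compact subsets of $(0,T)$. Along a subsequence,
$y_l(t)$ thus converges uniformly on $\ov\Om$ for every $t\in(0,T]$. By
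dominated convergence $Hy_l$ converges in $L^\infty(\Om)$. As
$|Hy_l|\le C\rho^{m+1-\a}$, it converges in $Z$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:id}]
{\bf Step 1.} We prove \eqref{eq:loc}. In \eqref{eq:test}, let $\psi$ be the
product of $\zeta$ and an eigenfunction of $L$. This shows that
\[
 \zeta u=G*\big(\zeta M-\zeta Bu+\ka[\LL,\zeta]u\big).
\]
Suppose that \eqref{eq:loc} holds for all $\zeta$ with $\theta$ in place of
$m$; for $\theta=0$ it does. Given $\zeta$, take $\zeta_1\in C_0^\infty(\Om)$
equal to $1$ near its support. Then $[\LL,\zeta]u=[\LL,\zeta]\zeta_1u$ and
$\zeta B(\zeta_1u)$ belong to $\HH^\theta(W)$. For some $h_0>0$ and all
$t\ge T/2$ we have $t-\tau\ge h_0$ on the support of $\zeta$, and
\[
 \zeta B((1-\zeta_1)u)(t)
 =-\zeta\int_0^{t-h_0}S_{t,s}\big((1-\zeta_1)u(s)\big)j(t-s)ds.
\]
Hence this function and $\zeta M$ are bounded and Lipschitz along arcs for
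$t\ge T/2$. They belong to $\HH^m(W)$ by Lemma \ref{lem:W}(ii). Lemma
\ref{lem:hol}(i) now raises $\theta$ to $\theta'$, and \eqref{eq:loc} follows
in finitely many steps.

\smallskip\noindent
{\bf Step 2.} In both cases of the proposition we have shown that the integrand
in \eqref{eq:test} is continuous at $T$ and that $f:=(u,\psi)\in\HH^m(\R)$.
Since $m>\a$, the function $k*f$ has at $T$ the left derivative
\[
 k(T)f(T)+\int_0^T\big(f(T)-f(T-h)\big)j(h)dh.
\]
Indeed, this is clear for constants. If $f(T)=0$, the increment over $[T-r,T]$
is $\int_0^T(k(h)-k(h-r))f(T-h)dh$, with $k=0$ on the negative axis. The part
$h<2r$ is $O(r^{1+m-\a})$, and dominated convergence applies to the rest
divided by $r$.

Differentiating \eqref{eq:test} at $T$ and moving $Bu(T)$ to the left, we get
\[
 \ka\LL u(T)+k(T)u(T)+\int_0^T\big(u(T)-S_{T,s}u(s)\big)j(T-s)ds=F(T)+M(T).
\]
This is \eqref{eq:id}, because
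\begin{equation}\label{eq:N}
 N\vp=k(T)\vp+\int_0^T(\vp-S_{T,T-h}\vp)j(h)dh.
\end{equation}
Finally, if $g\in U$, then $u(T)=y(T)\in Y$, $M(T)\in Z$, and $Hu\in Z$ by
\eqref{eq:Hy}.
\end{proof}

\section{Dual system}\label{sec:dual}

In coordinates which move with the medium, the domain is not a cylinder. The
eigenfunction argument of \cite{fu} is then unavailable, and we need a local
result which uses no boundary condition. Related results are those of Lin and
Nakamura \cite{ln} for zero initial data, and of Li, Liu and Yamamoto
\cite{lly} for unknown initial data in one dimension.

Let $\OO\subset\R^n$ be open and connected, let $\de,\ka>0$, and put
$\TT:=C_0^\infty(\OO\tm[0,\de))$. The variable $r\in[0,\de)$ will be $T-t$.
Define $Q:\TT\to\TT$ by
\[
 Q\psi:=D\psi+\ka\LL\psi,\qquad
 D\psi(r):=\int_0^\infty\big(\psi(r)-\psi(r+h)\big)j(h)dh.
\]
The dual equation, with unspecified data at $r=0$, reads
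\begin{equation}\label{eq:dual}
 v(Q\psi)=0\qquad\mbox{for all $\psi\in\TT$ with }\psi(\cdot,0)=0.
\end{equation}

\begin{prop}\label{prop:uc}
Let $v$ be a linear functional on $\TT$ with $|v(\psi)|\le C\|\psi\|_{C^1}$
which satisfies \eqref{eq:dual}. If $v$ vanishes on $\OO_0\tm[0,\de)$ for a
nonempty open set $\OO_0\subset\OO$, then $v=0$.
\end{prop}

We use two known theorems, with distances measured in the Riemannian metric
$(a_{il})^{-1}$.
\begin{itemize}
\item (Tataru \cite{ta}; see \cite{kkl} for the global form.) A smooth solution
of $(\partial_t^2+\LL)w=0$ in $\R^n\tm\R$ which vanishes on
$\OO'\tm(-t_0,t_0)$, with $\OO'$ open, vanishes wherever
$\operatorname{dist}(x,\OO')+|t|<t_0$.
\item (Mizohata \cite{mi}.) A solution of $(\partial_t+\LL)w=0$ in a connected
open cylinder $\OO''\tm I$ which vanishes on $\OO'\tm I$, with
$\OO'\subset\OO''$ open and nonempty, is zero.
\end{itemize}

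\begin{proof}[\bf Proof of Proposition \ref{prop:uc}]
We absorb $\ka$ into $\LL$. By \eqref{eq:dual} there is a distribution $v_0$ on
$\OO$ with $v(Q\psi)=v_0(\psi(\cdot,0))$ for all $\psi\in\TT$. Take $\OO_0$
maximal, and suppose that it has a boundary point $x_0\in\OO$. Let $O_R$ be the
ball of radius $R$ about $x_0$, and fix $R$ with $\ov{O_{4R}}\subset\OO$. We
show that $v$ vanishes on $O_{R/2}\tm[0,\de)$, which is a contradiction.

\smallskip\noindent
{\bf Step 1.} We claim that $v_0=0$ in $O_{R/2}$. Let
$f\in C_0^\infty(\OO_0\cap O_R)$ and let $z$ solve $z''+\LL z=0$ in
$\R^n\tm\R$ with $z(0)=0$, $z'(0)=f$. Take $\chi\in C_0^\infty([0,2R))$ equal
to $1$ on $[0,R]$, and put
\[
 f_\lambda:=\int_0^\infty e^{-\lambda t}\chi(t)z(t)dt,\qquad\lambda\ge1.
\]
By finite speed of propagation, $f_\lambda$ is bounded in $C_0^\infty(O_{3R})$.
Moreover $(\lambda^2+\LL)f_\lambda=f+O(e^{-\lambda R})$ in $C^1$.

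Take $\xi\in C_0^\infty([0,\de))$ equal to $1$ on $[0,\de/2]$, and let
$s:=\lambda^{2/\a}$. Since $De^{-sr}=s^\a e^{-sr}$ and $D$ is bounded from
$C^2_b[0,\infty)$ to $C^1_b[0,\infty)$, we have
\[
 Q(f_\lambda\,\xi e^{-sr})=f\,\xi e^{-sr}
 +O(se^{-\lambda R}+s^2e^{-s\de/2})\qquad\mbox{in }C^1.
\]
The functional $v$ annihilates the first term on the right. Hence
\[
 \int_0^\infty e^{-\lambda t}\chi(t)v_0(z(t))dt=v_0(f_\lambda)
 =O(e^{-\lambda R/2}),\qquad\lambda\to\infty.
\]
A continuous function with compact support whose Laplace transform decays in
this way vanishes on $[0,R/2]$ (see \cite[VI.5]{yo}). As $z$ is odd,
$v_0(z(t))=0$ for $|t|\le R/2$.

Let $\zeta\in C_0^\infty(\OO)$ equal $1$ on $O_{3R}$, and let $w$ solve the
wave equation with $w(0)=0$, $w'(0)=\zeta v_0$. By symmetry of $\LL$,
$(w(t),f)=v_0(z(t))$ for $|t|\le R/2$. Thus $w$ vanishes on
$(\OO_0\cap O_R)\tm(-R/2,R/2)$. Its mollifications in time are smooth
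solutions, so by Tataru's theorem $w=0$ near $O_{R/2}\tm\{0\}$. The claim
follows.

\smallskip\noindent
{\bf Step 2.} Now let $\xi\in C_0^\infty([0,\de))$ be arbitrary. With the
densities $\eta_t$ from the proof of Lemma \ref{lem:ker}, put
\[
 \xi_t(r):=\int_0^\infty\xi(r+h)\eta_t(h)dh,\qquad t>0.
\]
Then $\xi_t\in C_0^\infty([0,\de))$, $\partial_t\xi_t=-D\xi_t$, and
$\xi_t\to\xi$ in $C^1$ as $t\to0$. Define a distribution $\tilde w$ by
$(\tilde w(t),f):=v(f\otimes\xi_t)$. By Step 1, $v(Q(f\otimes\xi_t))=0$ for
$f\in C_0^\infty(O_{R/2})$, that is,
\[
 -\partial_t\tilde w+\LL\tilde w=0\qquad\mbox{in }O_{R/2}\tm(0,\infty).
\]
Thus $\tilde w$ is smooth there, and it vanishes for $x\in\OO_0$. Mizohata's
theorem, with time reversed, gives $\tilde w=0$. Letting $t\to0$ we obtain
$v(f\otimes\xi)=0$. Such products span a dense subspace of
$C_0^\infty(O_{R/2}\tm[0,\de))$, which completes the proof.
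\end{proof}

\section{Proof of main results}\label{sec:proof}

We write $u_g$ for the solution with control $g$ and $u_0=0$, $F=0$, and $w_F$
for the solution with source $F$ and $u_0=0$, $g=0$. By Section \ref{sec:fin},
\[
 \RR g:=\A u_g(T)=M(T)+Hu_g
\]
defines a bounded operator $\RR:U\to Z$.

\begin{proof}[\bf Proof of Theorem \ref{thm:gen}]
{\bf Step 1.} Assume (G). For $f\in Z$ we define a control $Jf$ by
\[
 (Jf)(x_{\rho(x)},T-\rho(x)):=f(x)/k(\rho(x))
\]
for the points $x$ which entered transversally through $\G_0$, and by zero on
the rest of $\G\tm(0,T)$. This is meaningful by (E), and
$\|Jf\|_U\le\|f\|_Z/c_\a$. By (G) and (E), $M(T)=f$ for this control. Hence
\begin{equation}\label{eq:fred}
 \RR Jf=f+Hu_{Jf}=f+K_1f+K_2f,\qquad K_1f:=He,\quad K_2f:=Hy.
\end{equation}
By Proposition \ref{prop:dec} and \eqref{eq:q}, $\|K_1\|\le q<1$ and $K_2$ is
compact. So $\RR J$ is a Fredholm operator on $Z$ for every $\ka>0$, which
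proves the assertion on the codimension.

Moreover $\|K_2\|\le C\ka^{-\om}$ for $\ka\ge1$, so $\RR J$ is invertible for
large $\ka$. On the complexification of $Z$, the operators
$f\mapsto f+Hu_{Jf}$ are uniformly bounded in each region \eqref{eq:sector},
and $Hu_{Jf}(x)$ is holomorphic in $\ka$. By Cauchy's estimates the family is
holomorphic in the operator norm. It consists of Fredholm operators on a
connected neighbourhood of $(0,\infty)$. A holomorphic Fredholm family which is
invertible at one point of a connected open set is invertible outside a subset
without accumulation points in that set \cite[XI.8]{ggk}. Thus the set $\E$ of
those $\ka>0$ for which $\RR J$ is not invertible has the required properties.

Let $\ka\notin\E$, $u_0\in L^\infty(\Om)$ and $u_1\in\X$. The uncontrolled
solution $\tilde u$ satisfies $\tilde u(T)\in\X$ by Proposition \ref{prop:id}.
Since $\A$ is injective on $\X$, the control
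\[
 g=J(\RR J)^{-1}\A\big(u_1-\tilde u(T)\big)
\]
steers $u_0$ to $u_1$. This proves (ii).

\smallskip\noindent
{\bf Step 2.} We prove (i). Consider solutions $u_l$ with $F=0$ and with
uniformly bounded initial values and controls. By Proposition
\ref{prop:ex}(ii), estimate \eqref{eq:loc} and dominated convergence,
\begin{equation}\label{eq:conv}
 \mbox{a subsequence of $Hu_l$ converges at every point of }\Om.
\end{equation}
On the other hand, every set $A\subset\Om$ of positive measure supports a
uniformly bounded orthonormal sequence $f_l$, and no subsequence of it
converges almost everywhere.

Suppose that (G) fails on such a set $A$, but that the reachable elements of
$\X$ have a finite-dimensional complement $\X_1$. The controls with
$u_g(T)\in\X$ form a Banach space under the graph norm. By the open mapping
theorem there are bounded sequences $g_l$ and $\vp_l\in\X_1$ with
$\rho^mf_l=\A u_{g_l}(T)+\A\vp_l$. On $A$ we have $M(T)=0$, so \eqref{eq:id}
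gives $\rho^mf_l=Hu_{g_l}+\A\vp_l$ there. This contradicts \eqref{eq:conv}.

Suppose next that $A=\{\tau(\cdot,T)=0\}$ has positive measure and that
\eqref{eq:ori} is null controllable. Choose uniformly bounded $u_{0,l}$ with
$u_{0,l}\circ\Phi_{0,T}=f_l$ a.e.\ on $A$. The open mapping theorem provides
uniformly bounded controls with $u_l(T)=0$. Then \eqref{eq:id} gives
$k(T)f_l=-Hu_l$ on $A$, again contradicting \eqref{eq:conv}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:all}]
{\bf Step 1.} We pass to coordinates moving with the medium. Choose a Euclidean
ball $\BB$ centred on $\G$ such that the concentric ball $3\BB$ lies in the
neighbourhood in (H1) and $\G\cap3\BB$ lies in the set in (H2). Put
$c_1:=b_\infty+1$ and
\[
 \OO:=\{x\in\Om;\ d(x)>c_1\de\}\cup\BB.
\]
Fix a ball $\OO_0\subset\BB$ at positive distance from $\ov\Om$. For all small
$\de<\de_0$ the set $\OO$ is connected, and for $T-\de\le t\le T$ we have
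$\Phi_{t,T}(\OO)\subset\Om\cup2\BB$ and $\Phi_{t,T}(\OO_0)\cap\ov\Om=\emptyset$.

By (H2), $b(\cdot,T)\cdot\nabla d\le Cd$ at the points of $\Om\cap2\BB$ close
to $\G$. By Gronwall's inequality, no particle enters $\Om$ through
$\G\cap2\BB$ during $[T-\de,T]$. Therefore $\tau(x,t)\le T-\de$ whenever
$x\in\Om\cap\Phi_{t,T}(\OO)$ and $t\ge T-\de$. In particular $\rho\ge\de$ on
$\Om\cap\OO$.

For $\psi\in\TT$ put $\psi^\sharp(x,t):=\psi(\Phi_{T,t}(x),T-t)$ for
$x\in\ov\Om$, with $\psi^\sharp=0$ for $t\le T-\de$. The preceding remark gives
$\D^\a\psi^\sharp=(D\psi)^\sharp$, and (H1) gives
$\LL\psi^\sharp=(\LL\psi)^\sharp$. The trace $g$ of $\psi^\sharp$ on $\G$ is a
control. By uniqueness of the weak solution,
\begin{equation}\label{eq:split}
 \psi^\sharp=u_g+w_{(Q\psi)^\sharp}.
\end{equation}

Let $v_0\in L^2(\Om)$ be orthogonal to all reachable states, and put
$v(\psi):=(w_{\psi^\sharp}(T),v_0)$. By \eqref{eq:split},
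$v(Q\psi)=(\psi(\cdot,0),v_0)$, and $v$ vanishes on $\OO_0\tm[0,\de)$.
Proposition \ref{prop:uc} gives $v=0$, so $v_0=0$ in $\Om\cap\OO$. As $\de$ is
arbitrarily small, the equation is approximately controllable.

\smallskip\noindent
{\bf Step 2.} Condition (G) is necessary by Theorem \ref{thm:gen}. Assume that
it holds, and let $Z_1\subset Z$ be the image under $\A$ of the reachable
elements of $\X$. Since uncontrolled solutions lie in $\X$ at time $T$, it
suffices to prove $Z_1=Z$.

The spaces $U$ and $Z$ are duals of separable weighted $L^1$ spaces. If
$g_l\to0$ weakly-$*$ in $U$, then $M_l(T)\to0$ weakly-$*$ in $Z$ by (E). Also
$Hu_{g_l}$ is bounded in $Z$, and it tends to zero pointwise by Proposition
\ref{prop:ex}(ii) and \eqref{eq:loc}. By the Krein--\v Smulian theorem, $\RR$
is weakly-$*$ continuous. Its range is closed and of finite codimension by
\eqref{eq:fred}, hence weakly-$*$ closed by the closed range theorem. The
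larger space $Z_1$ is then weakly-$*$ closed as well.

It is therefore enough to show that $\mu=0$ whenever $\rho^m\mu\in L^1(\Om)$
and $\int_\Om\mu f\,dx=0$ for all $f\in Z_1$. For $F\in\HH^m(W)$ with
$F(T)\in Z$, put
\[
 \ell(F):=\int_\Om\mu\,\A w_F(T)dx.
\]
By \eqref{eq:id}, \eqref{eq:y} and \eqref{eq:Hy},
\begin{equation}\label{eq:ell}
 |\ell(F)|\le\int_\Om|\mu F(T)|dx+C\|F\|_{\HH^m(W)}.
\end{equation}
Since $\rho\ge\de$ on $\Om\cap\OO$, the functional $v(\psi):=\ell(\psi^\sharp)$
is defined on $\TT$ and bounded in the $C^1$ norm. If $\psi(\cdot,0)=0$, then
$w_{(Q\psi)^\sharp}(T)=-u_g(T)$ is a reachable element of $\X$ by
\eqref{eq:split}. So $v$ satisfies \eqref{eq:dual}, and $v=0$ by Proposition
\ref{prop:uc}.

Every smooth $F$ with compact support in $\{d>2c_1\de\}\tm(T-\de,T]$ has the
form $\psi^\sharp$. Put $c_2:=3c_1$. Mollifying in $x$ and using
\eqref{eq:ell}, we conclude that for all small $\de$
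\begin{equation}\label{eq:van}
\begin{gathered}
 \ell(F)=0\quad\mbox{if $F\in C^1([0,T];L^\infty(\Om))$}\\
 \mbox{is supported in }\{d\ge c_2\de\}\tm(T-\de,T].
\end{gathered}
\end{equation}

\smallskip\noindent
{\bf Step 3.} It remains to exclude a contribution of the boundary layer. Let
$f\in L^\infty(\Om)$ vanish on $\{d<c_2\de\}$. Then $f\in Z$, and
$\vp:=\A^{-1}f$ satisfies $\|\vp\|_Y\le C\|f\|_W$ by Proposition \ref{prop:A}.
Take $\chi\in C_0^\infty([0,1))$ equal to $1$ on $[0,1/2]$, and let
$\chi_\de(t):=\chi((T-t)/\de)$ for $t\le T$. By \eqref{eq:mar}, \eqref{eq:N}
and \eqref{eq:steady}, we have $\chi_\de\vp=w_F$ with
\[
 F(t)=\chi_\de(t)f
 +\int_0^T\big(\chi_\de(t)-\chi_\de(t-h)\big)S_{T,T-h}\vp\,j(h)dh.
\]
The function $F(T)$ is bounded and vanishes where $\rho\le\de/2$, so it belongs
to $Z$. Let $F_1:=F\one_{\{d<c_2\de\}}$. By \eqref{eq:van},
\[
 \int_\Om\mu f\,dx=\ell(F)=\ell(F_1).
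\]
On $\{d<c_2\de\}$ we have $|S_{T,T-h}\vp|\le C(\de+h)\|\vp\|_Y$. Hence, with $C$
independent of $\de$,
\[
 |F_1|+\de|\partial_tF_1|
 \le C\|\vp\|_Y\int_0^T\min\{1,h/\de\}(\de+h)h^{-1-\a}dh\le C\|\vp\|_Y.
\]
Lemma \ref{lem:W}(i) gives $\|F_1\|_{\HH^m(W)}\le C\de^{\g-m}\|\vp\|_Y$. By
\eqref{eq:ell} we arrive at
\begin{equation}\label{eq:mu}
 \Big|\int_\Om\mu f\,dx\Big|\le C\|f\|_W
 \Big(\de^{\g-m}+\int_{\{d<c_2\de,\ \rho>\de/2\}}|\mu|dx\Big).
\end{equation}

We use this estimate twice. The last integral is at most $C\de^{-m}$, because
$\rho^m\mu\in L^1(\Om)$. Take $f=\operatorname{sgn}\mu$ on
$\{c_2\de\le d<2c_2\de\}$ and $f=0$ elsewhere. Then $\|f\|_W\le C\de^\g$, and
\[
 \int_{\{c_2\de\le d<2c_2\de\}}|\mu|dx\le C\de^{\g-m}.
\]
Since $\g>m$, summation over dyadic $\de$ shows that $\mu\in L^1(\Om)$. Now fix
a bounded $f$ with compact support in $\Om$ and let $\de\to0$ in
\eqref{eq:mu}. We obtain $\int_\Om\mu f\,dx=0$, and therefore $\mu=0$.
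\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:time}]
If $T<T_*$, the closed segment from $x-Tb$ to $x$ lies in $\Om$ for all $x$ in
a nonempty open set, and Theorem \ref{thm:gen}(i) applies. Let $T\ge T_*$. For
$x\in\Om$, the segment from $x$ to $\G$ in the direction $-b$ can be prolonged
in $\Om$ beyond $x$, so it is shorter than $|b|T_*$. Thus $\tau(x,T)>0$. By (E)
the entry point lies in $\G_-$ for almost every $x$, and (G) holds. Hypothesis
(H1) is clear, and $b\cdot\nu\ge0$ on the open set $\G_0\setminus\ov{\G_-}$.
For $\G_0=\G$ this set contains a point at which $b\cdot x$ is maximal.
Theorems \ref{thm:gen} and \ref{thm:all} give (ii).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:pump}]
We use the flows constructed by Coron and Glass for the Euler equation, in the
form given by Coron, Marbach and Sueur \cite[Lemma 2]{cms}. Under our
assumptions there is a smooth field $b^0$ on an extension of $\Om$, compactly
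supported in $0<t<T$, divergence free in $\Om$ and tangent to
$\G\setminus\G_0$, such that every trajectory starting in $\ov\Om$ at time $0$
leaves $\ov\Om$ before time $T$. Let $b$ be a smooth extension of
$-b^0(x,T-t)$. Then $\tau(x,T)>0$ for all $x\in\Om$. A transversal entry point
must lie in $\G_0$, so (G) follows from (E). Since $b=0$ near $t=T$, Theorem
\ref{thm:all} applies.
\end{proof}

\appendix
\section{The stationary problem}

\begin{prop}\label{prop:A}
Let $\ka>0$. For every $f\in L^\infty(\Om)$ there is a unique $\vp\in Y$ with
$\A\vp=f$. It belongs to $W^{2,p}(\Om)$ and satisfies $\|\vp\|_Y\le C\|f\|_W$.
\end{prop}

\begin{proof}[\bf Proof]
By \eqref{eq:N} and \eqref{eq:S}, $N:Y\to L^\infty(\Om)$ is bounded. The
equation reads $\ka\vp+L^{-1}N\vp=L^{-1}f$. Here $L^{-1}:W\to Y$ is bounded, and
$L^{-1}N$ is compact on $Y$ because it maps $Y$ boundedly into $W^{2,p}(\Om)$.
By the Fredholm alternative it suffices to prove uniqueness.

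Let $\A\vp=0$, and suppose that $\vp$ has a positive maximum at $x_0\in\Om$. By
\eqref{eq:N} and \eqref{eq:S},
\[
 N\vp(x)\ge k(T)\vp(x)-\int_0^T\min\{Ch,\vp(x_0)-\vp(x)\}j(h)dh,
\]
which is positive near $x_0$. Thus $\LL\vp<0$ almost everywhere near $x_0$. By
the strong maximum principle $\vp$ is constant there, and then
$\LL\vp=c\vp\ge0$, a contradiction. The same argument applies to $-\vp$, so
$\vp=0$.
\end{proof}

\end{document}
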